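# An $n^{2/3}$ barrier for variational Bayes and likelihood-based inference on a coordinate in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo, L'Huillier, Ray and Travis proved a Bernstein–von Mises theorem for a variational posterior of one regression coefficient. For uncorrelated random covariates it requires sparsity $s=o(\sqrt n/\log p)$. We determine how far this can be improved, uniformly over isotropic sub-Gaussian designs. For their spike-and-slab method, with a fixed slab and polynomial $p$, the exact condition is $s^3\log^2p=o(n^2)$. Our main result is a lower bound for every procedure that uses the data only through the Gram matrix of $(X,Y)$. When $s\le p^{1/2-\nu}$, these procedures have minimax rate $n^{-1/2}+(s/n)\sqrt{s\log p/n}$, and one of them satisfies the theorem if and only if $s^3\log p=o(n^2)$. Cross-fitting needs only $s\log p=o(n)$, so access to individual observations improves the attainable rate.

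## 1 Introduction

We study the linear model
$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),\tag{1}$$
where $X\in\mathbb R^{n\times p}$ is independent of $\varepsilon$, $p\ge n$, and $\beta^0$ has at most $s$ non-zero entries. The goal is uncertainty quantification for the coordinate $\beta_1^0$.

Castillo, L'Huillier, Ray and Travis (2024), henceforth CLRT, approach this problem by variational Bayes (VB). Following Yang (2019), they project out the first column of $X$. They fit a mean-field approximation to the remaining regression and then transform back. Their Bernstein–von Mises (BvM) theorem controls the bias by an $\ell_1$–$\ell_\infty$ inequality, which for uncorrelated covariates leads to the condition $s=o(\sqrt n/\log p)$.

If the design covariance is unknown and $s\le p^{1/2-\nu}$, no method can improve this order (Cai and Guo, 2017). We therefore stay in the low-correlation regime of CLRT and take the covariance to be known and equal to the identity. Let $\mathcal M_n(s)$ be the set of models (1) in which the rows of $X$ are i.i.d. copies of a vector $x$ with
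$$\mathbb E\,xx^T=I_p,\qquad \mathbb E\,e^{v^Tx}\le e^{K\|v\|^2/2}\quad\text{for all }v\in\mathbb R^p.\tag{2}$$
Here $K\ge2$ is fixed. We ask how large $s$ can be for the method of CLRT, and how much another prior, reparametrization or variational family could gain.

The second question has an answer because of a feature of their preprocessing step. That step may use any orthonormal basis, so the method retains only the inner products between the columns of $(X,Y)$. We show that this loss of the individual rows creates a barrier at $s\approx n^{2/3}$.

| Procedure | BvM holds uniformly over $\mathcal M_n(s)$ | Necessity proved for |
|---|---|---|
| VB method of CLRT | iff $s^3\log^2p=o(n^2)$ | polynomial $p$, fixed slab |
| Best procedure based on the Gram matrix | iff $s^3\log p=o(n^2)$ | $s\le p^{1/2-\nu}$ |
| Cross-fitted VB | if $s\log p=o(n)$ | |

The closest earlier work concerns the debiased LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014). For Gaussian designs with suitable known covariance, Javanmard and Montanari (2018) prove asymptotic normality when $s=o(n/\log^2p)$. They expect an extension to a broad class of sub-Gaussian designs. Bellec and Zhang (2022) find that the unadjusted estimator can fail when $s\gg n^{2/3}/\log^{1/3}(p/s)$. They also show that a degrees-of-freedom adjustment removes this failure for Gaussian designs. Our lower bound shows that, over the class (2), no adjustment computed from the Gram matrix can remove it.

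Sample splitting is a known way to pass $\sqrt n$ (Cai and Guo, 2017; Javanmard and Montanari, 2018; Chernozhukov et al., 2018). Bias caused by leverage is also well known for particular estimators (Cattaneo, Jansson and Ma, 2019). The contribution here is that this bias cannot be identified from the Gram matrix. The conclusion resembles that of Robins and Ritov (1997) on likelihood-based inference. In our setting it holds in the homoskedastic linear model, and for priors that depend arbitrarily on $X^TX$.

**Organization.** Section 2 defines the procedures, Section 3 states the results and Section 4 discusses their scope. Appendix A gives the least favourable design and a heuristic. Appendix B contains the proofs and Appendix C the technical lemmas.

**Notation.** We write $X_j$ for the $j$th column of $X$, and $X_{-1}$, $\beta_{-1}$ for $X$, $\beta$ with the first column or entry removed. The Euclidean and operator norms are both $\|\cdot\|$. Set
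$$L=\log p,\qquad \omega=\sqrt{sL/n},\qquad r_n=\frac sn\sqrt{\frac{s\log p}{n}}.$$
Throughout, $s\ge1$ and $\omega\to0$.

## 2 Methodology

### 2.1 The variational posterior and two variants

Let $H$ be the projection onto $\mathrm{span}(X_1)$, and let the columns of $P$ form an orthonormal basis of its orthogonal complement. Put
$$\gamma=X_{-1}^TX_1/\|X_1\|^2,\qquad \check W=P^TX_{-1},\qquad \check Y=P^TY.$$
The method implemented by CLRT gives $\beta_1^*=\beta_1+\gamma^T\beta_{-1}$ a flat prior. The entries of $\beta_{-1}$ receive independent priors $q\,\mathrm{Lap}(\lambda)+(1-q)\delta_0$. We assume that, for fixed $A,A'>0$,
$$p^{-A'}\le q\le p^{-1-A},\qquad \sqrt n/p\le\lambda\le4\sqrt{nL}.\tag{3}$$

Let $\hat Q_{-1}$ minimize the Kullback–Leibler divergence to the posterior of $\beta_{-1}$ in the regression of $\check Y$ on $\check W$. The minimum is over products of laws $q_j\mathcal N(z_j,v_j^2)+(1-q_j)\delta_0$. The VB posterior $\hat Q_1$ is the law of
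$$\beta_1=\beta_1^*-\gamma^T\beta_{-1},\qquad \beta_1^*\sim\mathcal N\Big(\frac{X_1^TY}{\|X_1\|^2},\frac1{\|X_1\|^2}\Big),\quad\beta_{-1}\sim\hat Q_{-1}\ \text{ independent}.\tag{4}$$

We use two variants for comparison. The first, $\hat Q_1^{\rm L}$, replaces $\hat Q_{-1}$ in (4) by a point mass at the LASSO, that is, at a minimizer of $\frac12\|\check Y-\check Wb\|^2+4\sqrt{nL}\|b\|_1$.

The second, $\hat Q_1^{\rm CF}$, splits the rows into halves $I_1,I_2$ and fits $\hat Q_{-1}$ on each, with (3) holding for the size of that half. Given independent draws $\beta^{(1)}_{-1},\beta^{(2)}_{-1}$ from the two fits, it sets
$$\beta_1=\beta_1^*-\|X_1\|^{-2}\sum_{k=1}^2\sum_{i\in I_k}X_{i1}X_{i,-1}\beta_{-1}^{(3-k)}.$$

### 2.2 Gram-based procedures

**Definition 1.** A possibly randomized procedure is *Gram-based* if it depends on the data only through $\mathcal G=[X,Y]^T[X,Y]$.

Both $\hat Q_1$ and $\hat Q_1^{\rm L}$ are Gram-based. So is every posterior or fractional posterior for (1) whose prior depends on the data only through $\mathcal G$. The same holds for its variational approximations over families chosen from $\mathcal G$. The class also contains the debiased LASSO with deterministic or scaled-LASSO tuning, with or without the degrees-of-freedom adjustment. Cross-fitting and cross-validation are not Gram-based.

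## 3 Lower bounds and theoretical guarantees

Let $\hat\beta_1=\beta_1^0+X_1^T\varepsilon/\|X_1\|^2$. A data-dependent law $Q$ for $\beta_1$ satisfies the *uniform BvM* if
$$\big\|\mathcal L_Q\big(\|X_1\|(\beta_1-\hat\beta_1)\big)-\mathcal N(0,1)\big\|_{TV}\to0$$
in probability along every sequence of models in $\mathcal M_n(s)$.

Our main result says that the Gram matrix cannot distinguish values of $\beta_1^0$ within an interval of length of order $r_n$.

**Theorem 1.** *Fix $\nu\in(0,1/2)$, let $c_\nu=\sqrt\nu/15$, and suppose $\sqrt n\le s\le p^{1/2-\nu}$. For large $n$ and each $|t|\le c_\nu r_n$, there is a mixture of models in $\mathcal M_n(s)$, all with $\beta_1^0=t$, such that the laws $\mathbb M_t$ of $\mathcal G$ under these mixtures satisfy*
$$\sup_{|t|\le c_\nu r_n}\|\mathbb M_t-\mathbb M_0\|_{TV}\to0.$$
*Consequently, for every Gram-based set $C_n\subset\mathbb R$ and every sequence $l_n>0$,*
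$$\inf_{\mathcal M_n(s)}\mathbb P\big(\beta_1^0\in C_n,\ \mathrm{Leb}(C_n)\le l_n\big)\le\frac{l_n}{2c_\nu r_n}+o(1).\tag{5}$$

In particular, if $s^3\log p/n^2\to\infty$, every Gram-based credible or confidence interval of length $O(n^{-1/2})$ has worst-case coverage tending to zero. Each design in the proof is a mixture of two Gaussian laws. When $t=0$, the first covariate is independent of all the others.

**Theorem 2.** *Assume (3).*

1. *If $s^3\log^2p=o(n^2)$, then $\hat Q_1$ satisfies the uniform BvM.*
2. *The mean of $\hat Q_1^{\rm L}$ equals $\beta^0_1+O_P(n^{-1/2}+r_n)$ uniformly over $\mathcal M_n(s)$. If $s^3\log p=o(n^2)$, then $\hat Q^{\rm L}_1$ satisfies the uniform BvM.*
3. *$\hat Q_1^{\rm CF}$ satisfies the uniform BvM whenever $s\log p=o(n)$.*

Part 1 extends the range of the CLRT theorem from $\sqrt n/\log p$ to $(n/\log p)^{2/3}$, with no condition on signal strength. Part 2 shows that Theorem 1 is attained. Part 3 is the usual sample-splitting argument.

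**Corollary 3.** *Suppose $s\le p^{1/2-\nu}$. The minimax rate in probability for estimating $\beta_1^0$ over $\mathcal M_n(s)$ is $n^{-1/2}+r_n$ among Gram-based estimators, and $n^{-1/2}$ among all estimators. A Gram-based procedure satisfying the uniform BvM exists if and only if $s^3\log p=o(n^2)$.*

The conditions in parts 1 and 2 of Theorem 2 differ by a logarithm. The next result shows that the VB posterior does lose this factor.

**Theorem 4.** *Assume (3), with $\lambda$ fixed and $\log p=O(\log n)$. Suppose $\liminf s^{3/2}L/n>0$. There are a sequence of models in $\mathcal M_n(s)$, numbers $B_n\asymp\min(s^{3/2}L/n,\,L)$ and random variables $\hat B_n=B_n(1+o_P(1))$ such that*
$$\big\|\mathcal L_{\hat Q_1}\big(\|X_1\|(\beta_1-\hat\beta_1)\big)-\mathcal N(-\hat B_n,1)\big\|_{TV}\to0$$
*in probability. Hence the uniform BvM fails. If $s^{3/2}L/n\to\infty$, equal-tailed credible intervals of any fixed level have coverage tending to zero.*

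**Remark 1 (Sufficiency).** For each fixed design law, $\mathcal G$ is sufficient for $\beta^0$. Theorem 1 is consistent with this because only the first two moments of the design law are known. The individual rows let a procedure exploit those moments without learning the rest of the law.

## 4 Discussion

Over uncorrelated sub-Gaussian designs with $s\le p^{1/2-\nu}$, the method of CLRT reaches the largest sparsity available to any Gram-based procedure, up to a factor $(\log p)^{1/3}$. Further progress requires using the rows. The same conclusion applies to analyses based on summary statistics, even when the exact in-sample Gram matrix is available.

Theorem 1 applies to procedures for $k$ coordinates through their first marginal. Our upper bounds cover only $k=1$. Like the theory in CLRT, they assume known noise variance and concern the global minimizer of the variational objective.

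Two features of the lower bound matter. It uses many coefficients of order one, and if $\|\beta^0\|$ is bounded then $X_1^TY/\|X_1\|^2$ is already root-$n$ consistent. It also uses $s\le p^{1/2-\nu}$ to hide a sparse direction. We have not determined the Gram-based minimax rate when $s\gtrsim\sqrt p$.

## Appendix A. The design and a heuristic

Let $N=p-1-d$, let $u\in\mathbb R^N$ be a unit vector and let $|\kappa|\le1/2$. Take independent uniform signs $\sigma_1,\dots,\sigma_n$. Independently, take standard Gaussian arrays $X_1,g\in\mathbb R^n$, $\Gamma^0\in\mathbb R^{n\times d}$ and $\Gamma\in\mathbb R^{n\times N}$. Define $X=[X_1,Z,W]$ by
$$U_i=\kappa\sigma_iX_{i1}+\sqrt{1-\kappa^2}\,g_i,\qquad Z_{i\cdot}=\sqrt{1+\sigma_i}\;\Gamma^0_{i\cdot},\qquad W=Uu^T+\Gamma(I-uu^T).\tag{6}$$
Given $\sigma_i$, row $i$ is centred Gaussian with covariance at most $2I_p$. The two conditional covariances average to $I_p$. Hence (2) holds.

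The following heuristic is not used in the proofs. Give the columns of $Z$ large coefficients. Give $W$ the coefficient vector $au$, with $u$ sparse and $a\asymp\omega$ too small to detect. A procedure must then adjust for $Z$, but it cannot adjust for $U=Wu$.

The variables $X_1$ and $U$ are uncorrelated because their correlations in the two groups cancel. Adjusting for $Z$ removes $d$ degrees of freedom from one group only. This leaves a sample partial correlation of about $-\kappa d/n$, and so a bias of order $ad/n\asymp r_n$. The Gram matrix reveals neither the groups nor $\kappa$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Let $d=\lfloor(s-1)/2\rfloor$ and define
$$a^2=\frac{\nu dL}{2n},\qquad \varrho=\frac{\kappa d}{n-d},\qquad a_\kappa=\frac a{\sqrt{1-\varrho^2}}.$$
Let $u$ equal $d^{-1/2}$ on a uniformly chosen $d$-subset of $\{1,\dots,N\}$ and zero elsewhere. Independently draw $\vartheta\sim\mathcal N_d(0,I_d)$. Use the design (6) and $\beta^0=(a_\kappa\varrho,\vartheta,a_\kappa u)$. This model lies in $\mathcal M_n(s)$, and
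$$Y=a_\kappa(\varrho X_1+U)+Z\vartheta+\varepsilon.$$

The map $\kappa\mapsto a_\kappa\varrho$ is continuous and odd. At $\kappa=1/2$ it is at least $ad/(2n)\ge c_\nu r_n$, since $d\ge s/3$ for large $n$. It therefore suffices to show, along any sequence $\kappa=\kappa_n$, that the law of $\mathcal G$ is within $o(1)$ of a law not depending on $\kappa$. Note that $a\to0$, $d=o(n)$ and $\log n=o(d)$.

**Step 1: Inner products.** With probability tending to one, $Z^TZ\succeq(n/2)I_d$. Let $H_Z$ project onto the columns of $Z$, and write $\tilde v=(I-H_Z)v$. Given $(\sigma,Z)$, each of $X_1,U,\varepsilon$ is standard Gaussian, and $\varepsilon$ is independent of the other two. Hence:

- $\|H_ZX_1\|^2$ and $\|H_ZU\|^2$ equal $d+O_P(\sqrt d)$;
- $\|\tilde X_1\|^2$, $\|\tilde U\|^2$ and $\|\tilde\varepsilon\|^2$ equal $n-d+O_P(\sqrt n)$;
- $\tilde\varepsilon^T\tilde X_1$ and $\tilde\varepsilon^T\tilde U$ are $O_P(\sqrt n)$.

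The rows of $Z$ vanish where $\sigma_i=-1$, so $H_ZU=\kappa H_ZX_1+\sqrt{1-\kappa^2}H_Zg$. Also, $X_1^TU=O_P(\sqrt n)$, being a sum of centred i.i.d. terms. Therefore
$$\tilde X_1^T\tilde U=X_1^TU-X_1^TH_ZU=-\varrho(n-d)+O_P(\sqrt n).\tag{7}$$

**Step 2: After a rotation, $W$ looks like noise.** Put $R=a_\kappa U+\varepsilon$. Let $\mathcal F$ be generated by $(\sigma,X_1,Z,\vartheta,R)$, so that $Y$ is $\mathcal F$-measurable. Let $\mathcal V=\mathrm{span}(X_1,Z,R)$, with dimension $k\le d+2$ and projection $H_{\mathcal V}$.

Given $\mathcal F$, draw $O$ independently from the Haar measure on the orthogonal matrices fixing $\mathcal V$ pointwise. Since $Y\in\mathcal V$, replacing $W$ by $OW$ leaves $\mathcal G$ unchanged. Moreover,
$$OW=(OU)u^T+(O\Gamma)(I-uu^T).$$
Given $\mathcal F$, the variables $OU$, $u$ and $O\Gamma$ are independent, and $O\Gamma$ is standard Gaussian. We will apply Lemma 5 conditionally on $\mathcal F$, with $b=d+na^2$.

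Given $\mathcal F$, the vector $U$ is Gaussian with covariance $vI_n$, where $v^{-1}=(1-\kappa^2)^{-1}+a_\kappa^2\le2$. Thus $H_{\mathcal V}U$ has density at most $\pi^{-k/2}$ on $\mathcal V$. It is independent of $y=\|U-H_{\mathcal V}U\|^2$, which is $v$ times a noncentral chi-squared variable with $m=n-k\ge2$ degrees of freedom.

A noncentral chi-squared density is a mixture of central ones, each bounded by $1/2$ here. So $y$ has density at most $1$. The rotation makes the direction of $U-H_{\mathcal V}U$ uniform in $\mathcal V^\perp$. Hence the conditional density $\ell$ of $OU$ with respect to $\mathcal N_n(0,I_n)$ satisfies
$$\ell(OU)\le 2^{k/2}\exp\big(\|H_{\mathcal V}U\|^2/2\big)\big/\chi_m(y),\tag{8}$$
where $\chi_m$ is the $\chi^2_m$ density.

By Step 1, the Gram matrix of $(\tilde X_1,\tilde R)$ is $n(I_2+o_P(1))$. In addition,
$$\tilde X_1^T\tilde U=O_P(d+\sqrt n),\qquad \tilde R^T\tilde U=an(1+o_P(1)).$$
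It follows that $\|H_{\mathcal V}U\|^2=b(1+o_P(1))$. Since $\|U\|^2\sim\chi_n^2$, we also get $|y-m|=O_P(\sqrt n+b)$.

Stirling's formula and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give
$$-\log\chi_m(y)\le\tfrac12\log m+C+(y-m)^2/m\qquad\text{when }|y-m|\le m/2.$$
The right side is $o_P(b)$, because $\log n\ll b\ll n$. By (8),
$$\log\ell(OU)\le\big(\tfrac12+\tfrac12\log2+o_P(1)\big)b,$$
so $\mathbb P(\ell(OU)>e^b)\to0$. Finally, $d^2e^{2b/d}/N=e^2p^\nu d^2/N=O(p^{-\nu})$.

Lemma 5 now shows that the law of $[X_1,Z,OW,Y]$ is within $o(1)$ of that of $[X_1,Z,\Gamma',Y]$, where $\Gamma'$ is an independent standard Gaussian matrix.

**Step 3: The remaining columns do not reveal $\kappa$.** Let $h=a_\kappa(\varrho\tilde X_1+\tilde U)$. By Step 1 and (7),
$$\tilde X_1^Th=O_P(a\sqrt n),\qquad \|h\|^2=a_\kappa^2(1-\varrho^2)(n-d)+O_P(a^2\sqrt n).$$
Since $a_\kappa^2(1-\varrho^2)=a^2$, there is a unit vector $e\perp\mathrm{span}(X_1,Z)$, determined by $(X_1,Z,U)$, with $\|h-a\sqrt{n-d}\,e\|=O_P(a)$. Define
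$$Y^\circ=a\sqrt{n-d}\,e+Z\vartheta+\varepsilon.$$
Given $(X_1,Z,U)$, both $Y$ and $Y^\circ$ are Gaussian with covariance $I+ZZ^T$. The squared Mahalanobis distance between their means is at most
$$\|h-a\sqrt{n-d}\,e\|^2+(2/n)a_\kappa^2\|H_Z(\varrho X_1+U)\|^2=O_P(a^2).$$
We may therefore replace $Y$ by $Y^\circ$ at total variation cost $o(1)$.

Now apply an orthogonal map that fixes $\mathrm{span}(X_1,Z)$ pointwise and sends $e$ to a unit vector chosen from $(X_1,Z)$ alone. This preserves the Gram matrix of $[X_1,Z,\Gamma',Y^\circ]$ and the conditional law of $(\Gamma',\varepsilon)$. The law of $(X_1,Z)$ does not depend on $\kappa$, so neither does the law of this Gram matrix. This proves the first assertion.

For (5), average over $t$ uniformly in $[-c_\nu r_n,c_\nu r_n]$ and replace $\mathbb M_t$ by $\mathbb M_0$. By Fubini's theorem, $\int\mathbb M_0(t\in C_n,\mathrm{Leb}(C_n)\le l_n)\,dt\le l_n$. ∎

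### B.2 Proofs of Theorem 2 and Corollary 3

Fix a sequence of models, and a set $S\subset\{2,\dots,p\}$ of size $s$ containing the support of $\beta^0_{-1}$. Complements are taken in $\{2,\dots,p\}$. Define
$$\theta=\sqrt n\,\beta_{-1},\qquad\mu=\sqrt n\,\beta^0_{-1},\qquad\Delta=\theta-\mu,$$
$$G=\frac{\check W^T\check W}n,\qquad\zeta=\frac{\check W^TP^T\varepsilon}{\sqrt n},\qquad V=\frac{X_{-1}^TX_1}{\sqrt n}.$$
Let
$$E=G-I=X_{-1}^TX_{-1}/n-I-VV^T/\|X_1\|^2,\tag{9}$$
and let $F$ be $E$ with its diagonal set to zero. Given $X$, we have $\zeta\sim\mathcal N(0,G)$. The polar decomposition of $\check W_S$ gives $\zeta_S=(G_{SS})^{1/2}\xi$, where $\xi\sim\mathcal N_s(0,I_s)$ is independent of $X$.

For a product law $Q=\bigotimes_j Q_j$ of $\theta$, write
$$m_j=\mathbb E_Q\Delta_j,\qquad a_j=\mathbb E_Q|\Delta_j|,\qquad w_j=\mathbb E_Q\Delta_j^2.$$
Both nuisance fits minimize
$$\begin{aligned}J(Q)&=\mathbb E_Q\big[\tfrac12\Delta^TG\Delta-\zeta^T\Delta\big]+\sum_jc_j(Q_j)\\&=\tfrac12\sum_jG_{jj}w_j+\tfrac12m^TFm-\zeta^Tm+\sum_jc_j(Q_j),\end{aligned}$$
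with the following choices.

- **VB.** Put $\lambda_0=\lambda/\sqrt n$ and $\Pi_0=q\,\mathrm{Lap}(\lambda_0)+(1-q)\delta_0$. Then $c_j(Q_j)=\mathrm{KL}(Q_j\|\Pi_0)-\lambda_0|\mu_j|$. Set $f=\sqrt L$.
- **LASSO.** Put $\lambda_0=4\sqrt L$. The $Q_j$ are point masses, and $c_j=\lambda_0(|\theta_j|-|\mu_j|)$. Set $f=1$.

When using finitely many $O_P$ bounds, we work on an event of probability arbitrarily close to one on which they hold with a deterministic constant $C$. In Steps 1–3, $m_j,a_j,w_j$ refer to the minimizer $\hat Q$ of $J$.

**Step 1: A reference fit independent of the design.** For $j\in S$, let
$$\psi_j(y)=\max_{Q_j}\{y\,m_j(Q_j)-w_j(Q_j)/2-c_j(Q_j)\}.$$
Let $\tilde Q_j$ attain this maximum at $y=\xi_j$. Let $D_j\ge0$ be the amount by which $\hat Q_j$ falls short of that maximum. For $j\notin S$ put $\tilde Q_j=\delta_0$. Denote the moments of $\tilde Q=\bigotimes_j\tilde Q_j$ by $\tilde m_j,\tilde w_j$, and set
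$$b=m-\tilde m,\qquad h=F\tilde m,\qquad\Lambda=\sum_{j\in S}D_j+\sum_{j\notin S}(w_j+\sqrt L\,a_j).$$

Lemma 7(b) gives $\mathbb E\|\tilde m\|^2\le CsL$. On the event $\|\xi\|_\infty\le2\sqrt L$, it also gives $\tilde w_j\le CL$ and $w_j\le8D_j+CL$ for $j\in S$. Thus $b_j^2\le16D_j+CL$. Treating $b_j^2\le2CL$ and $b_j^2>2CL$ separately, we obtain
$$\|b\|^2\le C\sqrt L\,\|b_S\|_1+C\Lambda.\tag{10}$$

Since $\tilde m$ is independent of $X$, we can apply Bernstein's inequality (17) to (9) conditionally on $\xi$. This gives
$$V^T\tilde m=O_P(\sqrt{sL}),\qquad\|h\|_\infty=O_P(\omega\sqrt L),\qquad\mathbb E\big[h_j^2\,1_{\{\|X_1\|^2\ge n/2\}}\big]\le C\omega^2.\tag{11}$$

**Step 2: Stability of the minimizer.** We claim that
$$\Lambda+\omega\sum_{j\in S}(1+|V_j|)|b_j|=O_P(\mathcal R),\qquad\mathcal R=fs\omega^2+sL/\sqrt n+1.\tag{12}$$

Expand $J(\hat Q)\le J(\tilde Q)$, apply Lemma 8, and use $\sum_{j\notin S}c_j(\delta_0)\le2$. With the constant $\alpha$ of that lemma,
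$$\alpha\Lambda\le3+|(\zeta_S-\xi)^Tb_S|+|h^Tb|+\tfrac12|b^TEb|+2\sum_j|E_{jj}|(w_j+\tilde w_j).$$
Here we used $b^TFb=b^TEb-\sum_jE_{jj}b_j^2$ and $b_j^2\le2(w_j+\tilde w_j)$. We bound the four random terms in turn.

By Lemma 6, the first is at most $C\omega\|b_S\|_1$. By (11), the second is at most $\sum_{j\in S}|h_j||b_j|+C\omega\Lambda$.

For the third, Lemma 9 gives $\|b\|\le C\sqrt{sL}$ and $\|b_{S^c}\|_1\le Cs\sqrt L$. Then (19) and (10) yield
$$|b^TEb|\le C\sqrt{s/n}\,\|b\|^2+C\omega\sqrt L\,\|b_{S^c}\|_1\le C\omega\|b_S\|_1+C\omega\Lambda.$$

The fourth is at most $C\omega\Lambda+CsL/\sqrt n$, by Lemma 6 and the bounds on $w_j,\tilde w_j$ in Step 1.

Since $\omega\to0$, the multiples of $\omega\Lambda$ can be absorbed on the left. Adding $\omega\sum_S(1+|V_j|)|b_j|$ to both sides gives
$$\frac\alpha2\Lambda+\omega\sum_{j\in S}(1+|V_j|)|b_j|\le C\Big(1+\frac{sL}{\sqrt n}\Big)+\frac\alpha4\sum_{j\in S}t_j|b_j|,$$
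where $t_j=(4/\alpha)(C\omega+|h_j|+\omega|V_j|)$. By Lemma 7(c), $t_j|b_j|\le D_j+\Psi_j(t_j)$, where
$$\Psi_j(t)=\psi_j(\xi_j+t)+\psi_j(\xi_j-t)-2\psi_j(\xi_j)\ge0.$$
The terms $D_j$ are absorbed on the left.

Because $F$ has zero diagonal, $t_j$ is a function of $X$ and $(\xi_l)_{l\ne j}$. It is therefore independent of $\xi_j$. Lemma 7(d), (11) and Markov's inequality give $\sum_S\Psi_j(t_j)=O_P(fs\omega^2)$. This proves (12).

**Step 3: Asymptotic normality.** Under (4),
$$\|X_1\|(\beta_1-\hat\beta_1)=\mathsf N-V^T\Delta/\|X_1\|,\tag{13}$$
where $\mathsf N$ is standard Gaussian and independent of $\Delta$. For any $B$, the total variation distance between the law of (13) and $\mathcal N(-B,1)$ is at most $\mathbb E_{\hat Q}\big|V^T\Delta/\|X_1\|-B\big|$.

By (11) and (12),
$$\frac{|V_S^Tm_S|}{\sqrt n}=O_P\Big(\omega+\frac{\mathcal R}{\omega\sqrt n}\Big)=O_P(f\sqrt n\,r_n)+o_P(1).$$
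Independence of the coordinates under $\hat Q$, together with $\|V\|_\infty=O_P(\sqrt L)$ and (12), gives
$$\mathbb E_{\hat Q}|V^T\Delta-V_S^Tm_S|\le\Big(\sum_{j\in S}V_j^2\,\mathrm{Var}_{\hat Q}\theta_j\Big)^{1/2}+O_P(\mathcal R).\tag{14}$$
For the LASSO the variances vanish and $f=1$, which proves part 2. For VB, the sum in (14) is at most $(\sum_SV_j^4)^{1/2}\sum_jw_j=O_P(s^{3/2}L)$, by Lemmas 6 and 9. Since $f\sqrt n\,r_n=s^{3/2}L/n$, part 1 follows.

**Step 4: Cross-fitting.** By Lemma 9, each half-sample fit has $\mathbb E_{\hat Q}\|\beta^{(k)}_{-1}-\beta^0_{-1}\|^2=O_P(\omega^2)$. For fixed $v\in\mathbb R^{p-1}$, condition (2) gives
$$\mathbb E\Big(\sum_{i\in I_k}X_{i1}X_{i,-1}v\Big)^2\le Cn\|v\|^2.$$
Condition on the other half and integrate over $v=\beta_{-1}^{(3-k)}-\beta^0_{-1}$. The term replacing $V^T\Delta/\|X_1\|$ in (13) then has absolute variational mean $O_P(\omega)$. This proves part 3. ∎

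**Proof of Corollary 3.** The upper bounds follow from Theorem 2(2) and from Step 4, applied to the mean of $\hat Q_1^{\rm CF}$. The lower bound $n^{-1/2}$ already holds when $\beta^0_{-1}$ is known.

If $s<\sqrt n$, then $\sqrt n\,r_n\le\omega\to0$. Otherwise, apply (5) to the interval of length $c_\nu r_n$ centred at a Gram-based estimator. Its error exceeds $c_\nu r_n/2$ with worst-case probability at least $1/2-o(1)$.

For the last assertion, sufficiency is Theorem 2(2). For necessity, suppose $\sqrt n\,r_n\ge c>0$ along a subsequence, so that eventually $s\ge\sqrt n$. Let $M$ be a median of a Gram-based law satisfying the uniform BvM. Then $\sqrt n(M-\beta_1^0)\Rightarrow\mathcal N(0,1)$ uniformly over $\mathcal M_n(s)$. With $t=c_\nu c/\sqrt n$, this gives $\mathbb M_0(M\le0)\to1/2$ and $\mathbb M_t(M\le0)\to\Phi(-c_\nu c)$. That contradicts Theorem 1. ∎

### B.3 Proof of Theorem 4

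We place the coefficients at the selection threshold. There each coordinate has degrees of freedom of order $\sqrt L$, as for hard thresholding (Tibshirani, 2015). Define
$$\tau^2=2\log\frac{1-q}{q\lambda_0\sqrt{\pi/2}}\asymp L,\qquad\eta(y)=\frac{y}{1+e^{(\tau^2-y^2)/2}}.\tag{15}$$
Differentiation gives $0\le\eta'\le CL$ and $|\eta''|\le CL^{3/2}$.

Let $d=\lfloor\min(s,n^{2/3})/2\rfloor$. Use the design (6) with $\kappa=1/2$ and $u$ equal to $d^{-1/2}$ on $d$ fixed coordinates. Let $S$ consist of the columns of $Z$ and the support of $u$. Set $\beta^0_1=0$ and $\mu_j=\tau1_{\{j\in S\}}$.

We apply Appendix B.2 with $2d$ in place of $s$, and write $\tilde O$ for $O_P$ up to powers of $\log n$. Up to such powers, $d$, $\omega$ and $\mathcal R$ have orders $n^{2/3}$, $n^{-1/6}$ and $n^{1/3}$.

By (11), (14) and Lemmas 6 and 9, $\mathbb E_{\hat Q}|V^T\Delta-V_S^Tb_S|=\tilde O(n^{1/3})$. In view of (13), it suffices to prove
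$$\frac{V_S^Tb_S}{\sqrt n}=B_n(1+o_P(1)),\qquad B_n=\frac{\kappa\,d^{3/2}\tau^2}{2\sqrt{2\pi}\,n}.\tag{16}$$

**Step 1: Linearization.** By (10) and (12), $\|b\|=\tilde O(n^{1/4})$ and $\|b_{S^c}\|_1=\tilde O(n^{1/3})$. Lemma 6 then gives $\|(Fb)_S\|=\tilde O(n^{1/12})$. Put
$$z=\zeta_S-\xi-h_S-(Fb)_S.$$
By Lemma 6 and (11), $\|z\|=\tilde O(n^{1/6})$.

For $j\in S$, the factor $\hat Q_j$ minimizes $J$ when the other factors are held fixed. It thus solves the problem of Lemma 10 with $g=G_{jj}$ and $y=G_{jj}\tau+\xi_j+z_j$. The factor $\tilde Q_j$ solves it with $g=1$ and $y=\tau+\xi_j$.

Let $\Xi=\mathrm{diag}(\eta'(\tau+\xi_j))_{j\in S}$. Both $\lambda_0$ and $\max_j|E_{jj}|$ are $\tilde O(n^{-1/2})$. Lemma 10 and Taylor's formula therefore give
$$V_S^Tb_S=V_S^T\Xi z+\tilde O\big(\|z\|^2+n^{-1/2}(d+\|z\|^3)\big)=V_S^T\Xi z+\tilde O(n^{1/3}).$$

For $x\ne0$ we have $\eta(\tau+x)/\tau\to1_{\{x>0\}}$, dominated by $1+|x|$. Gaussian integration by parts and Lemma 10 give
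$$\mathbb E\,\Xi_{jj}=\mathbb E[\xi_j\eta(\tau+\xi_j)]\sim\tau/\sqrt{2\pi},\qquad\mathbb E\,\tilde m_j\sim-\tau/2.$$
In particular, $\mathbb E\,\Xi_{jj}^2\le CL\,\mathbb E\,\Xi_{jj}\le CL^{3/2}$. Since $\Xi$ and $V$ are independent, Cauchy–Schwarz yields
$$V_S^T\Xi(\zeta_S-\xi)=O_P(L^{3/4}d^{3/2}/\sqrt n)=o_P(\sqrt n\,B_n),\qquad V_S^T\Xi(Fb)_S=\tilde O(n^{5/12}).$$
It remains to evaluate $-V_S^T\Xi h_S$.

**Step 2: The leverage term.** Condition on $\xi$, and regard $\tilde m$ and $u$ as vectors indexed by $S$. Let $x_i=(X_{ij})_{j\in S}$, and define the centred vectors
$$\phi_i=X_{i1}\Xi x_i,\qquad\upsilon_i=(x_ix_i^T-I)\tilde m.$$
The rank-one term in (9) and the removal of the diagonal together contribute $\tilde O(n^{1/6})$. Hence
$$V_S^T\Xi h_S=n^{-3/2}\sum_{i,i'}\phi_i^T\upsilon_{i'}+\tilde O(n^{1/6}).$$
Sub-Gaussian moment bounds give
$$\mathbb E(\phi_1^T\upsilon_2)^2\le Cd\|\Xi\|^2\|\tilde m\|^2,\qquad\mathbb E(\phi_1^T\upsilon_1)^2\le Cd^2\|\Xi\|^2\|\tilde m\|^2.$$
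The sum over $i\ne i'$ has second moment at most $2n^2\mathbb E(\phi_1^T\upsilon_2)^2$. The sum over $i=i'$ has variance at most $n\mathbb E(\phi_1^T\upsilon_1)^2$. Therefore
$$V_S^T\Xi h_S=n^{-1/2}\,\mathbb E\big[X_{11}(x_1^T\Xi x_1)(x_1^T\tilde m)\big]+\tilde O(n^{1/6}).$$

Given $\sigma_1$, the vector $x_1$ has covariance $\Sigma=\mathrm{diag}((1+\sigma_1)I_d,I_d)$, and its covariance with $X_{11}$ is $\kappa\sigma_1u$. By the Gaussian fourth-moment formula, the conditional expectation of the product above is
$$\kappa\sigma_1\big\{\mathrm{tr}(\Xi\Sigma)\,u^T\tilde m+2u^T\Xi\tilde m\big\}.$$
Averaging over $\sigma_1$ gives $\kappa\,\mathrm{tr}(\Xi_Z)\,u^T\tilde m$, where $\Xi_Z$ is the block of $\Xi$ belonging to $Z$. By Chebyshev's inequality,
$$\mathrm{tr}(\Xi_Z)=\frac{d\tau}{\sqrt{2\pi}}(1+o_P(1)),\qquad u^T\tilde m=-\frac{\sqrt d\,\tau}2(1+o_P(1)).$$
This proves (16). The coverage statement follows because $\|X_1\|(\hat\beta_1-\beta_1^0)\sim\mathcal N(0,1)$. ∎

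## Appendix C. Technical lemmas

The first lemma combines the second-moment method for sparse mixtures (Ingster, Tsybakov and Verzelen, 2010) with a hidden-direction construction of the kind used by Diakonikolas, Kane and Stewart (2017).

**Lemma 5.** *Let $U$ have density $\ell$ with respect to $\mathcal N_n(0,I_n)$. Let $u$ be as in Appendix B.1, and let $\Gamma$ be an $n\times N$ standard Gaussian matrix. Suppose all three are independent, and put $W=Uu^T+\Gamma(I-uu^T)$. For every $b\ge0$,*
$$\|\mathcal L(W)-\mathcal L(\Gamma)\|_{TV}\le\mathbb P(\ell(U)>e^b)+\big\{\exp(d^2e^{2b/d}/N)-1\big\}^{1/2}.$$

*Proof.* The likelihood ratio, evaluated at $\Gamma$, is $\mathbb E_u\ell(\Gamma u)$. Put $\bar\ell=\ell1_{\{\ell\le e^b\}}$. By the triangle inequality, the distance is at most $\mathbb P(\ell(U)>e^b)$ plus the standard deviation of $\mathbb E_u\bar\ell(\Gamma u)$.

Let $u'$ be an independent copy of $u$, and put $\rho=u^Tu'\in[0,1]$. If $\rho=0$, then $\Gamma u$ and $\Gamma u'$ are independent. Otherwise we use Gaussian hypercontractivity (Nelson, 1973). It states that $\mathbb E[\varphi(\mathsf G)\varphi(\mathsf G')]\le\|\varphi\|^2_{L^{1+\rho}}$ for $\rho$-correlated standard Gaussian vectors $\mathsf G,\mathsf G'$. Since $\bar\ell\le e^b$ and $\|\bar\ell\|_{L^1}\le1$, the bound is at most $e^{2b\rho}$ for $\varphi=\bar\ell$.

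Finally, $\mathbb P(\rho=k/d)\le\binom dk(d/N)^k$. The variance is therefore at most $\sum_{k\ge1}(d^2e^{2b/d}/N)^k/k!$. ∎

The remaining lemmas use the notation of Appendix B.2. For unit vectors $v,v'$, Bernstein's inequality gives
$$\mathbb P\big(|v^T(X^TX-nI)v'|>t\sqrt n\big)\le2e^{-c\min(t^2,\,t\sqrt n)}.\tag{17}$$
Define the norm $\|v\|_*=\sqrt s\|v\|+\sqrt L\|v_{S^c}\|_1$.

**Lemma 6.** *We have $\|X_1\|^2/n\to1$ in probability and $\mathbb P(\|\zeta\|_\infty\vee\|\xi\|_\infty\le2\sqrt L)\to1$. Moreover,*
$$\|V\|_\infty=O_P(\sqrt L),\qquad\sum_SV_j^4=O_P(s),$$
$$\max_j|E_{jj}|=O_P(\sqrt{L/n}),\qquad\sum_S|E_{jj}|=O_P(s/\sqrt n),$$
$$\|\zeta_S-\xi\|_\infty=O_P(\omega),\qquad\|\zeta_S-\xi\|=O_P(s/\sqrt n).$$
*Simultaneously for all $v\in\mathbb R^{p-1}$, with $C=O_P(1)$,*
$$\big|\|G^{1/2}v\|-\|v\|\big|\le C\|v\|_*/\sqrt n,\tag{18}$$
$$|v^TEv|\le C\|v\|\|v\|_*/\sqrt n+C\|v\|_*^2/n,\qquad\|(Fv)_S\|\le C\|v\|_*/\sqrt n.\tag{19}$$

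*Proof.* The bounds on $X_1$, $V$ and $E_{jj}$ follow from (17) and (9). Those on $\|\zeta\|_\infty$ and $\|\xi\|_\infty$ are Gaussian union bounds.

The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for bounded $T$ and a standard Gaussian vector $g$,
$$\mathbb E\sup_{v\in T}\big|\|X_{-1}v\|-\sqrt n\|v\|\big|\le C_K\,\mathbb E\sup_{v\in T}|g^Tv|.$$
Take $T=\{\|v\|_*\le1\}$. The supremum on the right is at most $\max(\|g_S\|/\sqrt s,\|g\|_\infty/\sqrt L)$, which has bounded mean. The same bound with $V$ in place of $g$ gives
$$\|HX_{-1}v\|=\sqrt n\,|V^Tv|/\|X_1\|\le C\|v\|_*.$$
This proves (18), and hence the first bound in (19).

That bound implies $|v^TEv|\le C\|v\|_*^2/\sqrt{sn}$. By polarization, $|v'^TEv|\le C\|v'\|_*\|v\|_*/\sqrt{sn}$. Taking unit vectors $v'$ supported in $S$ bounds $\|(Ev)_S\|$ and gives $\|E_{SS}\|\le C\sqrt{s/n}$. The second bound in (19) follows.

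We also get $\|(G_{SS})^{1/2}-I\|\le C\sqrt{s/n}$. Conditioning on $X$ then gives the bounds on $\zeta_S-\xi$. ∎

**Lemma 7.** *Let $j\in S$. Let $Q_j$ be any factor, with moments $m_j,w_j$ and shortfall $D_j$ as in Appendix B.2.*

*(a) $c_j(Q_j)\ge-w_j/4-CL$. Some factor $Q_j^\circ$ has $m_j=0$, $w_j\le1$ and $c_j\le CL$.*

*(b) $w_j\le8D_j+16\xi_j^2+CL$.*

*(c) $t|m_j-\tilde m_j|\le D_j+\Psi_j(t)$ for all $t\ge0$.*

*(d) $\mathbb E\Psi_j(t)\le Cft^2$ for every fixed $t\ge0$.*

*Proof.* (a) For VB we use the Donsker–Varadhan inequality
$$\mathrm{KL}(Q\|\Pi)\ge\mathbb E_Q\varphi-\log\int e^\varphi\,d\Pi\tag{20}$$
with $\varphi(x)=-(x-\mu_j)^2/4$. Completing squares gives
$$\int e^\varphi d\Pi_0\le(1+2\sqrt\pi\lambda_0)\,e^{\lambda_0^2-\lambda_0|\mu_j|},$$
which proves the lower bound. For $Q_j^\circ=\mathcal N(\mu_j,1)$ we have $c_j\le\log(2/(q\lambda_0))+\lambda_0\le CL$ by (3). For the LASSO, $c_j\ge-\lambda_0|m_j|\ge-w_j/4-\lambda_0^2$, and $Q_j^\circ$ is the point mass at $\mu_j$.

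(b) Part (a) and $m_j^2\le w_j$ give
$$-CL\le\psi_j(y)\le y^2+CL.\tag{21}$$
Hence $D_j\ge w_j/4-\xi_jm_j-CL\ge w_j/8-2\xi_j^2-CL$.

(c) The definition of $\psi_j$ gives
$$\psi_j(\xi_j\pm t)\ge\psi_j(\xi_j)-D_j\pm tm_j,\qquad\psi_j(\xi_j\mp t)\ge\psi_j(\xi_j)\mp t\tilde m_j.$$
Add the two inequalities.

(d) For the LASSO, $\psi_j'$ is a shifted soft-thresholding function. It is 1-Lipschitz, so $\Psi_j(t)\le t^2$.

For VB and $t\ge\sqrt L$, the claim follows from (21). For $t<\sqrt L$, convexity and (21) give $|\psi_j'(y)|\le C(|y|+\sqrt L)$. The function $y\mapsto\mathbb E\psi_j(\xi_j+y)$ has second derivative $\mathbb E[\xi_j\psi_j'(\xi_j+y)]$. This is at most $C\sqrt L$ for $|y|\le\sqrt L$, and Taylor's formula concludes the proof. ∎

**Lemma 8.** *There is $\alpha\in(0,1/8)$, depending only on $A$, such that with probability tending to one, for all $Q$ in the family,*
$$\sum_{j\notin S}\{w_j/2-\zeta_jm_j+c_j(Q_j)\}\ge\alpha\sum_{j\notin S}(w_j+\sqrt L\,a_j)-1.$$

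*Proof.* For the LASSO this follows from $\|\zeta\|_\infty\le2\sqrt L$. For VB, put $y_j=|\zeta_j|+\alpha\sqrt L$ and apply (20) with $\varphi(x)=y_j|x|-(1/2-\alpha)x^2$. This gives
$$y_ja_j-(1/2-\alpha)w_j-c_j(Q_j)\le q\,e^{y_j^2/(2-4\alpha)}.$$
When $|\zeta_j|\le2\sqrt L$, the right side is at most $q\,p^{C_0\alpha}e^{(1-\alpha)\zeta_j^2/2}$ for a numerical constant $C_0$. When $\max_jG_{jj}\le1+\alpha$, the sum of these bounds has conditional mean at most $p^{C_0\alpha-A}/\alpha$ given $X$. Take $\alpha<A/C_0$ and apply Markov's inequality. ∎

The next lemma is a second-moment form of the contraction results of Ray and Szabó (2022). Its bound on the model size adapts an argument of Castillo, Schmidt-Hieber and van der Vaart (2015).

**Lemma 9.** *The minimizer of $J$ satisfies $\Omega:=\sum_jw_j=O_P(sL)$ and $\|m\|_1=O_P(s\sqrt L)$.*

*Proof.* Comparing with the product of the $Q_j^\circ$ on $S$ and $\delta_0$ elsewhere gives $J(\hat Q)\le CsL$. We first show that
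$$\|m\|_1\le C\sqrt{s\Omega}.\tag{22}$$
For the LASSO, $J(\hat Q)\le0$ and $\|\zeta\|_\infty\le2\sqrt L$ imply $\|m_{S^c}\|_1\le3\|m_S\|_1$, which gives (22).

For VB, write $x=\|G^{1/2}\Delta\|$. By (18), $\|\Delta_S\|_1\le2\sqrt s\,x+\|\Delta_{S^c}\|_1/4$ for large $n$. Hence
$$\|\mu\|_1-\|\theta\|_1\le2\|\Delta_S\|_1-\|\Delta\|_1\le4\sqrt s\,x-\|\Delta\|_1/2.$$
Put $\rho=\lambda_0/(8\sqrt L)\le1/2$. Then $\rho\,\zeta^T\Delta\le\lambda_0\|\Delta\|_1/4$ and $4\lambda_0\sqrt s\,x-\rho x^2/2\le256sL$. It follows that
$$\begin{aligned}&\zeta^T\Delta-\frac{x^2}2+\lambda_0(\|\mu\|_1-\|\theta\|_1)\\&\qquad\le\Big[(1-\rho)\zeta^T\Delta-\frac{(1-\rho)^2x^2}2\Big]-\frac{\lambda_0}4\|\Delta\|_1+256sL.\end{aligned}$$
Given $X$, the exponential of the bracket has mean one. Also,
$$\sum_{T\subset\{2,\dots,p\}}(qp^{A/2})^{|T|}\int_{\mathbb R^T}(\lambda_0/2)^{|T|}e^{-\lambda_0\|\Delta_T\|_1/4}\,d\theta_T\le(1+4qp^{A/2})^p\le e^4.$$
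By Markov's inequality, outside an event of probability $o(1)$,
$$\log\int\exp\Big\{\zeta^T\Delta-\frac{x^2}2+\lambda_0\|\mu\|_1+\frac{AL}2|\mathrm{supp}\,\theta|\Big\}\,d\Pi_0^{\otimes(p-1)}(\theta)\le CsL.$$
Inequality (20) now gives $J(\hat Q)\ge(AL/2)\sum_jq_j-CsL$, so $\sum_jq_j\le Cs$. For $j\notin S$ we have $|m_j|\le\sqrt{q_jw_j}$. Cauchy–Schwarz gives (22).

In both cases, (22) and Lemma 6 imply
$$\mathbb E_{\hat Q}\Delta^TG\Delta=\Omega+m^TEm+\sum_jE_{jj}\mathrm{Var}_{\hat Q}\theta_j\ge(1-C\omega)\Omega,\qquad|\zeta^Tm|\le C\sqrt{sL\Omega}.$$
Use Lemma 7(a) on $S$ and $c_j\ge0$ off $S$. We obtain
$$(1/4-C\omega)\Omega-C\sqrt{sL\Omega}-CsL\le J(\hat Q)\le CsL.$$
Hence $\Omega\le CsL$, and (22) gives the second claim. ∎

**Lemma 10.** *For $g\in[1/2,2]$ and $y\in\mathbb R$, the functional $\mathbb E_Q(y\theta-g\theta^2/2)-\mathrm{KL}(Q\|\Pi_0)$ has a unique maximizer among the laws $Q=r\mathcal N(z,v^2)+(1-r)\delta_0$. If $\lambda_0\le1$, its mean is*
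$$\eta(y)+O\big((|g-1|+\lambda_0)(1+|y|)^3\big),$$
*with $\eta$ as in (15).*

*Proof.* The functional equals $rM(z,v)-\mathrm{KL}(\mathrm{Ber}(r)\|\mathrm{Ber}(q))$, where
$$M(z,v)=yz-g(z^2+v^2)/2+\log\big(\lambda_0v\sqrt{\pi e/2}\big)-\lambda_0\mathbb E|z+v\mathsf N|.$$
The function $M$ is strictly concave and tends to $-\infty$ at the boundary of its domain. It thus has a unique maximizer, which satisfies $|y-gz|\le\lambda_0$.

Without the last term, the maximum is attained at $z=y/g$ and $v^2=1/g$. The last term is non-positive, and is $O(\lambda_0(1+|y|))$ at that point. Therefore
$$\max M=y^2/(2g)+\log\big(\lambda_0\sqrt{\pi/(2g)}\big)+O(\lambda_0(1+|y|)).$$
The optimal $r$ has log-odds
$$\max M+\log\frac q{1-q}=\frac{y^2-\tau^2}2+O\big((|g-1|+\lambda_0)(1+y^2)\big).$$
The mean is $rz$, and the logistic function is Lipschitz. This gives the claim. ∎
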